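# Monotone load-sensitive Markov chains concentrate for most parameters, even with discontinuous drifts

Claude

*Autonomous unpublished manuscript*

**Abstract**

A Markov chain with small jumps and a discontinuous drift stays close to the solution set of a differential inclusion. When this set is not a singleton, the limit may be random. We prove a law of large numbers that uses order in place of regularity. It applies to chains driven by monotone maps with jumps of size $1/N$, on which a load parameter acts with uniform strength. Cooperative birth-and-death processes whose nonzero rates are all of order $N$ are examples. On average over the load and the initial state, such a chain is within $O(1/\log N)$ of its mean, whatever its discontinuities, and this order is optimal. The proof uses an influence inequality.

We then consider such birth-and-death processes with rates that are continuous between finitely many coordinate thresholds and vanish only at the boundary. For almost every load and initial state, they converge to the greatest solution of an averaged differential inequality. This holds in every dimension, without uniqueness for the inclusion or ergodicity of the fast variables. Applications concern coupled queues, the decoupling of tagged objects, and steady states.

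*Keywords:* Mean field, fluid limit, differential inclusion, monotone Markov chain, sharp threshold, propagation of chaos.

## 1. Introduction

Fluid and mean field approximations replace a large stochastic system by one deterministic trajectory. For a Lipschitz drift, Kurtz's theorem justifies this [18]. For a discontinuous drift, Gast and Gaujal [13] showed that the system approaches the solution set of a differential inclusion (DI)

$$\dot y(t)\in F(y(t)), \tag{1}$$

where $F(y)$ is the convex hull of the limiting values of the drift near $y$. See also [5, 22]. This is a law of large numbers when (1) has one solution. Otherwise, as Gast and Gaujal point out, the solution that is followed may depend on the noise, and the result predicts little.

Let us consider three queues, each served more slowly when the others are busy. Suppose that the first two are empty on the fluid scale. They then switch rapidly between four busy/idle patterns, whose frequencies satisfy only three linear equations. The DI therefore allows an interval of velocities for the third queue, on an open set of parameters [13, §3.4]. In other models such an ambiguity is real, and the limit is random on an open set of parameters (see [20] and §3.2).

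This paper shows that monotonicity rules out persistent randomness. We consider chains driven by order-preserving maps, with a load parameter that favors upward events at a uniform rate. No regularity of the drift is assumed. The main result (Theorem 1) bounds the distance from the chain to its mean by $O(1/\log N)$, on average over the load and the initial state. Along subsequences, the limit is thus deterministic for almost every parameter. The order $1/\log N$ is optimal (Proposition 3).

The second result (Theorem 5) removes the subsequences and identifies the limit. It concerns cooperative birth-and-death processes whose rates are continuous between finitely many coordinate thresholds and vanish only at the boundary. Any number of thresholds may be active together. The result again holds for almost every load and initial state.

Section 3 applies these results to fluid limits, and Section 4 to mean field limits. Gast and Gaujal suggested that tagged objects become independent whenever the DI has a unique solution [13, §5]. We show that this is false in general. For cooperative threshold populations, however, independence holds at almost every parameter, and uniqueness is not needed.

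Averaged velocities at a discontinuity go back to the induced chains of Fayolle, Malyshev and Menshikov [10] and to Hunt and Kurtz [15]. These describe limit points but do not by themselves single one out; see the discussion in [16]. Borst, Jonckheere and Leskelä [6] obtained the stability region of monotone coupled queues by freezing coordinates, a device that we borrow. Benaïm and Hirsch [3] treated cooperative stochastic approximations with smooth drifts. Concentration is also known under contractive couplings [2], which monotone chains need not have.

Our main tool is the influence inequality of [7, 14, 17], which gives sharp thresholds when no single variable matters much [12]. Small influences are usually obtained by symmetry or by an averaging trick, as in [4] and in Chatterjee's work on monotone surface growth [8]. Here they come from the fact that the state depends on the order of past events and not on their dates. Influence inequalities were applied to certain stationary laws in [9]. We know of no earlier use of them to obtain fluid or mean field limits.

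## 2. Monotone chains and their deterministic limits

We first state the concentration theorem (§2.1) and show that its rate is optimal (§2.2). We then identify the limit for threshold models (§2.3).

Vectors are ordered coordinatewise, and $x\ll y$ means that $x_i<y_i$ for all $i$. We write $\mathbf 1=(1,\dots,1)$ and use the supremum norm.

### 2.1. The model and the main result

The *load* $\theta$ ranges over a bounded open interval $\Theta$. For each $N$, the chain $Y^N$ lives on a Borel set $S^N\subset\mathbb R^d$. Events arrive as a Poisson process of rate $N$ and are i.i.d. with law $\mu_\theta$ on a space $\Omega$. An event $\omega$ moves the state from $x$ to $\Phi_\omega(x)$, where $\Phi$ is jointly measurable. All of $\Omega,\mu_\theta,\Phi$ may depend on $N$.

There is an *idle* event, which does nothing and has probability at least $1/2$. The law $\mu_\theta$ has a positive density with respect to a fixed probability measure, and this density is $C^1$ in $\theta$ with a bounded derivative. We write $\omega\le\omega'$ if $\Phi_\omega\le\Phi_{\omega'}$ pointwise. The two main assumptions are:

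- **(H1) Monotonicity.** Each $\Phi_\omega$ is nondecreasing and $\|\Phi_\omega(x)-x\|\le 1/N$.
- **(H2) Load sensitivity.** There is $\kappa>0$, independent of $N$ and $\theta$, such that $\frac{d}{d\theta}\mu_\theta(A)\ge\kappa$ for every increasing measurable set $A\subset\Omega$ with $0<\mu_\theta(A)<1$.

Constant factors in the jump size and the event rate are absorbed by a change of units. Here are two classes of examples.

*Cooperative birth-and-death processes.* On a subset of $\mathbb Z^d/N$, let $x$ jump to $x\pm\mathbf e_i/N$ at rate $Ne^{\pm\theta}\beta_i^\pm(x)$. Up to a change of time, this multiplies all birth rates by $e^{2\theta}$. Assume that the $\beta_i^\pm$ take values in $\{0\}\cup[c_0,c_1]$, with fixed $0<c_0\le c_1$, and that

$$x\le x',\ x_i=x_i'\quad\Longrightarrow\quad \beta_i^+(x)\le\beta_i^+(x')\ \text{ and }\ \beta_i^-(x)\ge\beta_i^-(x'). \tag{2}$$

The dependence of $\beta_i^\pm$ on $x_i$ and on $N$ is arbitrary.

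Take events $(i,\pm,u)$, $u\in(0,c_1]$, with density $e^{\pm\theta}$, which perform the jump when $u\le\beta_i^\pm(x)$. Choose the time unit so that their total mass is at most $1/2$. Then (2) gives (H1). An increasing set $A$ that misses the idle event contains only births. If it is nonempty, it contains $\{(i,+,u):u\le c_0\}$ for some $i$. Hence $\frac d{d\theta}\mu_\theta(A)=\mu_\theta(A)\ge c_0e^\theta$. If $A$ contains the idle event, the symmetric argument applies to its complement. This gives (H2).

*Small perturbations.* Take any chain on a box that satisfies (H1), slowed down if necessary. Add the two events $x\mapsto x\pm\mathbf 1/N$, projected on the box, with probabilities $\eta e^{\pm\theta}$ taken from the idle event. They are the greatest and the least event, so (H2) holds for every small $\eta>0$.

We fix an open set $O\subset\mathbb R^d$ and assume that each $y^0\in O$ has an approximation $[y^0]\in S^N$, chosen measurably, within distance $1/N$. The chain with parameter $(\theta,y^0)$ starts from $[y^0]$.

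**Theorem 1.** *Assume (H1) and (H2). Let $T>0$ and let $Q\subset O$ be a compact cube. For all large $N$, all $t\le T$ and all $i$,*

$$\frac1{|Q|}\int_Q\int_\Theta \mathbb E\left|Y_i^N(t)-\mathbb E Y_i^N(t)\right|\,d\theta\,dy^0\ \le\ \frac{C\,(1+T)}{\kappa\log N},$$

*where $C$ is a universal constant.*

*Proof.* See Appendix B.1. □

**Corollary 2.** *Assume (H1) and (H2). Every subsequence has a further subsequence along which, for almost every $(\theta,y^0)\in\Theta\times O$, the chain $Y^N$ converges in probability, uniformly on compact time intervals, to a deterministic Lipschitz path.*

*Proof.* Write $\xi=(\theta,y^0)$ and $m^N(t;\xi)=\mathbb EY^N(t)$. This function is $1$-Lipschitz in $t$. If $\xi\ll\xi'$, then $m^N(t;\xi)\le m^N(t;\xi')$ for large $N$, by (H1) and (B.1) below. Extract a subsequence along which $m^N$ converges at all rational $(t,\xi)$ and $\sum1/\log N<\infty$.

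For rational $t$, let $m_-(t;\xi)$ be the supremum of these limits over rational $\xi'\ll\xi$, and $m_+(t;\xi)$ their infimum over rational $\xi'\gg\xi$. Then $m_-(t;\xi)\le m_+(t;\xi)\le m_-(t;\xi+\varepsilon\mathbf 1)$ for $\varepsilon>0$. So $m_-=m_+$ outside a countable subset of each line parallel to $\mathbf 1$, and $m^N(t;\xi)$ converges for almost every $\xi$.

By Theorem 1, $\sum_N\mathbb E\|Y^N(t)-m^N(t;\xi)\|<\infty$ along the subsequence, for almost every $\xi$. This gives convergence at rational times. It is locally uniform because the increments of $NY^N$ are bounded by those of the Poisson process. □

Subsequences cannot be avoided here, since the models for different $N$ are unrelated. By [13, Theorem 1], the limit is a solution of (1).

### 2.2. Optimality of the rate

**Proposition 3.** *There are one-dimensional birth-and-death processes satisfying (H1) and (H2), a cube $Q$ and a time $t$ for which the integral in Theorem 1 is at least $c/\log N$ for large $N$, with $c>0$.*

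*Proof.* Let $h=\lfloor\log_2N\rfloor$. Set $(\beta^+,\beta^-)=(1,2)$ if $0<Nx<h$, and $(2,1)$ elsewhere. Take $Q=[-2,-1]$ and $\Theta=(-1,1)$, and consider $|\theta|\le1/h$. We use unscaled time and space.

The chain reaches $0$ before time $3N$ with probability tending to one. By the gambler's ruin formula, an excursion from $0$ reaches $h$ with probability of order $(2e^{-2\theta})^{-h}$, that is, of order $1/N$. Excursions stopped at $h$ have bounded mean duration. Hence, for a large constant $t_1$, with probability bounded below, one of the first $N$ excursions reaches $h$ within time $t_1N$. With probability bounded below, the chain then stays in $[h,\infty)$ and moves at a speed close to $1$. So $\mathbb P(Y^N(t)\ge1)$ is bounded below for $t=t_1+5$.

On the other hand, the first $\lceil4tN\rceil$ excursions all miss $h$ with probability bounded below. With probability tending to one, there are fewer jumps than this before time $tN$. So $\mathbb P(Y^N(t)\le h/N)$ is bounded below too. The integrand is therefore bounded below on a set of loads of length $2/h$. □

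### 2.3. Threshold models

Let $\mathcal D$ be a product of closed intervals with endpoints $-\infty\le l_j<u_j\le\infty$. For each $j$, fix a finite set $\mathcal A_j$ of thresholds that contains the finite endpoints. The thresholds cut $\mathbb R^d$ into *cells*, which are products of intervals open on the left and closed on the right.

A *cooperative threshold model* is a birth-and-death process as above whose rates $\beta_i^\pm:\mathbb R^d\to[0,c_1]$ do not depend on $N$ and satisfy:

- condition (2), and uniform continuity on each cell;
- $\beta_i^-(x)=0$ if $x_i\le l_i$, and $\beta_i^+(x)=0$ if $x_i>u_i$;
- $\beta_i^\pm(x)\ge c_0$ in all other cases.

It starts from $\lfloor Ny^0\rfloor/N$, with $y^0$ in the interior of $\mathcal D$.

We now construct its limiting velocity at $p\in\mathcal D$. Let $J=J(p)=\{j:p_j\in\mathcal A_j\}$. A point $x$ near $p$ has *signs* $\sigma_j=\mathbf 1_{x_j>p_j}$, $j\in J$. Let $\beta_i^\pm(p,\sigma)$ be the limit of $\beta_i^\pm(x)$ as $x\to p$ with signs $\sigma\in\{0,1\}^J$, and put

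$$f_i^\theta(p,\sigma)=e^\theta\beta_i^+(p,\sigma)-e^{-\theta}\beta_i^-(p,\sigma).$$

The *local walk* at $(p,\theta)$ jumps from $z\in\mathbb Z^J$ to $z\pm\mathbf e_j$ at rate $e^{\pm\theta}\beta_j^\pm(p,\sigma(z))$, where $\sigma_j(z)=\mathbf 1_{z_j>0}$. We restrict it to $z_j\ge0$ if $p_j=l_j$, and to $z_j\le1$ if $p_j=u_j$. It is then irreducible.

Given a partition $(U,R,L)$ of $J$, freeze the signs at $1$ on $U$ and at $0$ on $L$. The coordinates in $R$ then form an autonomous walk. Call the partition *ergodic* if this walk is positive recurrent or $R=\emptyset$. An ergodic partition has a *law* $\pi$, the stationary law of the whole sign vector, and a *velocity*

$$v_i=\sum_\sigma\pi(\sigma)f_i^\theta(p,\sigma),\qquad 1\le i\le d.$$

By stationarity, $v_j=0$ on $R$. An ergodic partition is a *regime* if $v_j>0$ on $U$ and $v_j<0$ on $L$. The load is *critical at $p$* if some ergodic partition has $v_j=0$ for some $j\in U\cup L$.

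**Proposition 4.** *In a cooperative threshold model, only finitely many loads are critical at a given $p$. At every other load there is a unique regime, the top regime, whose law stochastically dominates that of every regime. Its velocity $v(p,\theta)$ is nondecreasing in $\theta$.*

*Proof.* See Appendix B.2. □

Let $V_\theta^-(p)$ and $V_\theta^+(p)$ be the left and right limits of $v(p,\cdot)$ at $\theta$. A *subsolution* at load $\theta$ is a Lipschitz path $y:[0,\infty)\to\mathcal D$ such that

$$\dot y(t)\le V_\theta^+(y(t))\quad\text{for almost every }t. \tag{3}$$

**Theorem 5.** *Consider a cooperative threshold model. For almost every $(\theta,y^0)\in\mathbb R\times\operatorname{int}\mathcal D$, the subsolutions with $y(0)\le y^0$ have a greatest element $\bar y$, and for every $T$,*

$$\sup_{t\le T}\|Y^N(t)-\bar y(t)\|\longrightarrow0\quad\text{in probability.}$$

*Moreover, $V_\theta^-(\bar y(t))\le\dot{\bar y}(t)\le V_\theta^+(\bar y(t))$ for almost every $t$. Each line parallel to $\mathbf 1\in\mathbb R^{1+d}$ contains at most countably many exceptional parameters.*

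*Proof.* See Appendix B.3. □

The proof shows that, after an arbitrarily small increase of the parameter, the chain lies above a given subsolution with probability bounded away from zero. Theorem 1 then turns this into a probability tending to one.

## 3. Application 1: Fluid limits of coupled queues

### 3.1. Interfering servers with threshold controls

Consider $d$ queues with Poisson arrivals and exponential services. Each server has finitely many modes, selected by comparing its queue length with thresholds $0<Na_1<Na_2<\cdots$. Its speed, positive when it is busy, depends arbitrarily on its own mode and is nonincreasing in the modes of the others. This describes transmitters that raise their power under congestion and thereby interfere more. It is a cooperative threshold model on $\mathbb R_+^d$.

**Corollary 6.** *If the rates of a cooperative threshold model are constant on cells, then for almost every $(\theta,y^0)$ its fluid limit exists, is deterministic and satisfies $\dot y=v(y,\theta)$ almost everywhere.*

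*Proof.* There are finitely many distinct functions $v(p,\cdot)$, and each is monotone. Outside a countable set of loads, $V_\theta^-=V_\theta^+=v(\cdot,\theta)$. Apply Theorem 5. □

The simplest instance is the three-queue model of [6], whose stability region is found there. Queue $i$ has arrival rate $\lambda_i$. It is served at rate $a_i$ if the others are empty, $a_{ij}$ if among them only queue $j$ is busy, and $1$ if both are. The model is cooperative when $a_i\ge a_{ij}\ge1$. (The reverse inequalities are printed in [13], but the computation of the DI is the same.)

Suppose that the first two queues are positive recurrent while the third is busy, and let $\pi$ be the stationary law of their busy/idle pattern. On the ray $y_1=y_2=0<y_3$ this is the only regime, since any other would make the local walk transient. Corollary 6 selects from the interval allowed by the DI the velocity

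$$\dot y_3=e^\theta\lambda_3-e^{-\theta}\left(\pi_{00}a_3+\pi_{10}a_{31}+\pi_{01}a_{32}+\pi_{11}\right).$$

With interior thresholds, a local walk can escape in both directions and can have several regimes. Theorem 5 covers these cases as well.

### 3.2. Limitations

Monotonicity cannot be dropped. Take $d=2$ and $(\beta_1^+,\beta_1^-)=(2,1)$. While $y_1\le0$, let the second coordinate have rates $(2,1)$ if $y_2\le0$ and $(1,2)$ if $y_2>0$. Exchange these two pairs when $y_1>0$. For $\theta$ near $0$ and $y^0$ near $(-2,0)$, the variable $NY_2^N$ is tight when $y_1$ crosses $0$. It then escapes in each direction with probability bounded below. The limit is random on an open set of parameters.

Exceptional parameters also occur in monotone models. A one-dimensional chain started at a repelling threshold has a random limit for a whole interval of loads.

## 4. Application 2: Mean field limits

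### 4.1. Individual behavior of objects

Consider $N$ objects with levels in $\{0,\dots,d\}$, and let $Y_i^N$ be the proportion of objects at level $i$ or higher. An object moves from level $i-1$ to level $i$ at rate $e^\theta\alpha_i^+(Y^N)$, and back at rate $e^{-\theta}\alpha_i^-(Y^N)$.

We call this a *cooperative threshold population* if the functions $\alpha_i^\pm:\mathbb R^d\to[c_0,c_1]$ satisfy (2) and are uniformly continuous on the cells of a finite set of thresholds. Initially $Y^N=\lfloor Ny^0\rfloor/N$, with $1>y_1^0>\dots>y_d^0>0$, and the objects are labelled uniformly at random.

**Theorem 7.** *In a cooperative threshold population, for almost every $(\theta,y^0)$, the process $Y^N$ converges in probability, locally uniformly, to a deterministic path. The trajectories of any $k$ fixed objects converge in law to independent copies of a time-inhomogeneous Markov chain.*

*Proof.* Fix $T$ and a compact set of parameters. With the conventions $y_0=1$ and $y_{d+1}=0$, the rates of $Y^N$ are

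$$\beta_i^+(y)=(y_{i-1}-y_i)\,\alpha_i^+(y),\qquad \beta_i^-(y)=(y_i-y_{i+1})\,\alpha_i^-(y).$$

The jumps of the objects are dominated by independent Poisson clocks. Hence, for some $\eta>0$, every level holds a proportion at least $\eta$ until time $T$, with probability tending to one. We may therefore truncate the two differences to $[\eta,1]$. This gives a cooperative threshold model on $\mathbb R^d$, and Theorem 5 applies.

Let $\Gamma=\{y:y_j>a_j\text{ for all }j\}$, where each $a_j$ is rational or a threshold. Add a coordinate with birth rate $1+\mathbf 1_\Gamma(y)$ and death rate $1$. The enlarged model is again a cooperative threshold model, and the increments of the new coordinate do not depend on its initial value. By Theorem 5 and Fubini's theorem, $\int_0^t\mathbf 1_\Gamma(Y^N(s))ds$ has a deterministic limit for almost every $(\theta,y^0)$.

There are countably many sets $\Gamma$. On $[0,1]^d$, each $\alpha_i^\pm$ is a uniform limit of linear combinations of their indicators. So $A_i^{N,\pm}(t)=\int_0^t\alpha_i^\pm(Y^N(s))ds$ converges in probability, uniformly on $[0,T]$, to a deterministic Lipschitz function $A_i^\pm$.

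The paths of $k$ objects are tight, with a bounded expected number of jumps. In their martingale problem we can therefore replace $dA_i^{N,\pm}$ by $dA_i^\pm$ with a vanishing error. Every limit point solves the martingale problem of $k$ independent chains with rates $e^{\pm\theta}\dot A_i^\pm(t)$, which is well posed. The initial levels are asymptotically i.i.d. □

Uniqueness for the DI cannot replace the words "almost every".

**Proposition 8.** *There is a cooperative threshold population with a Lipschitz drift in which, at one parameter, two tagged objects are not asymptotically independent.*

*Proof.* Take $d=1$, $\theta=0$, $y^0=1/2$ and $\alpha^+=\alpha^-=\alpha=1+\mathbf 1_{y>1/2}$. The drift $(1-2y)\alpha(y)$ is Lipschitz. The system consists of $N$ independent rate-one flip processes, all run with the clock $A^N(t)=\int_0^t\alpha(Y^N(s))ds$.

Before the time change, $\sqrt N(Y^N-1/2)$ converges to an Ornstein–Uhlenbeck process $\zeta$ started at $0$, independent of any two fixed objects. So $A^N$ converges in law to the inverse $A$ of $s\mapsto\int_0^s(1+\mathbf 1_{\zeta(r)>0})^{-1}dr$. The variable $A(t)$ can be close to $t$ or to $2t$ with positive probability. The jump counts of two objects converge to $P_1(A(t))$ and $P_2(A(t))$, where $P_1,P_2$ are Poisson processes independent of each other and of $A$. Their covariance is $\operatorname{Var}A(t)>0$. □

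### 4.2. Stationary regime

In [13, Corollary 10], the stationary law concentrates when the DI has unique solutions and a global attractor. Under (H1) and (H2), both conditions can be dropped for most loads.

**Theorem 9.** *Assume (H1) and (H2). Suppose that $S^N\subset[0,1]^d$ is finite, has a least and a greatest element, and that the chain is irreducible. Let $Y_\theta^N$ have the stationary law. For large $N$ and all $i$,*

$$\int_\Theta\mathbb E\left|Y_{\theta,i}^N-\mathbb EY_{\theta,i}^N\right|d\theta\le\frac C{\kappa\log N},$$

*with $C$ universal. Every subsequence has a further subsequence along which, for all but countably many $\theta$, $Y_\theta^N$ converges in probability to a point $y^*(\theta)$ with $0\in F(y^*(\theta))$.*

*Proof.* The bound is proved in Appendix B.1. By (B.1), each coordinate is stochastically nondecreasing in $\theta$. Choose a subsequence with $\sum1/\log N<\infty$ along which the means converge to a nondecreasing function $y^*$. The bound gives convergence in probability for almost every $\theta$. Monotonicity extends it to every continuity point of $y^*$.

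The drift is bounded and has mean zero in steady state. Any limit of its law is carried by the limiting values of the drift near $y^*(\theta)$. Hence $0$ lies in their convex hull. □

This applies, for example, to the servers of §3.1 with buffers of size $N$.

## 5. Conclusion and future work

For monotone load-sensitive chains, random limits are confined to an asymptotically negligible set of parameters, however irregular the drift. For cooperative threshold models, the limit exists for almost every parameter and is the greatest solution of (3).

Several questions remain. Assumption (H2) excludes transitions whose rates are positive but much smaller than $N$, as in the server farm of [13, §4.3]. Theorem 1 allows oblique discontinuities, but Theorem 5 does not identify their limit. Finally, Proposition 3 uses a threshold of size $\log N$. A fixed threshold model may well converge faster, and we do not settle the $1/\sqrt N$ steady-state rate conjectured in [13].

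## Appendix A. Influences and couplings

Let $(\Omega,\mu)$ be a probability space and let $A\subset\Omega^n$ be measurable. Fixing all coordinates but the $k$th gives a *fiber* of $A$, which is a subset of $\Omega$. The *influence* $I_k$ is the probability that this fiber has measure strictly between $0$ and $1$.

**Proposition 10** ([7]; in this form, Theorem 2.3 of [14])**.** *There is a universal $c>0$ such that, if $P=\mu^{\otimes n}(A)\in(0,1)$,*

$$\sum_kI_k\ \ge\ c\,P(1-P)\log\frac1{\max_kI_k}.$$

We also use two standard facts.

- *Coupling.* Two birth-and-death processes with $X(0)\le X'(0)$, driven by the same marked Poisson processes, stay ordered as long as the following holds: in every coordinate where they agree, $X$ has the smaller birth rate and the larger death rate.
- *Harris inequality* [19, Theorem 20.4]. Events that are increasing in the Poisson points of one region and decreasing in those of its complement are positively correlated. Under (2), this applies to the events $\{X(t)\ge x\}$, the two regions being the births and the deaths.

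## Appendix B. Proofs of the main results

### Appendix B.1. Proof of Theorem 1 and of the bound in Theorem 9

Let $X_n^x=\Phi_{\omega_n}\circ\dots\circ\Phi_{\omega_1}(x)$. Fix $n$, a coordinate $i$ and a level $a\in\mathbb R$. Let $P(\theta)$ be the probability of $A=\{X_{n,i}^x>a\}$.

By (H1), all fibers of $A$ are increasing sets. A fiber of measure $0$ or $1$ keeps this measure for every $\theta$. Differentiating the product measure and using (H2) gives the Margulis–Russo inequality

$$P'(\theta)\ge\kappa\sum_{k=1}^nI_k. \tag{B.1}$$

Put $m=\lfloor\sqrt N\rfloor$. Call an index $k$ *interior* if $2m<k\le n-2m$.

**Lemma 11.** *For every interior $k$, we have $\sum_lI_l\ge\sqrt m\,I_k^2/4$.*

*Proof.* Generate each event by tossing a fair coin. On tails the event is idle. On heads it has law $\nu=2\mu_\theta-\delta_{\rm idle}$. Deleting the tails does not change any composition of maps. Hence

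$$I_l=\mathbb E\,g(B_{l-1},B'_{n-l}),$$

where $B_r,B'_s$ are independent binomial variables with parameter $1/2$. Here $g(r,s)\in[0,1]$ is the probability that the fiber of an event has measure in $(0,1)$ when this event is preceded by $r$ and followed by $s$ events of law $\nu$. The function $g$ does not depend on $l$.

The total variation distance between $B_r$ and $B_{r+1}$ is $\frac12\max_j\mathbb P(B_r=j)\le1/(2\sqrt r)$. Therefore $|I_{l+1}-I_l|\le1/\sqrt m$ for $m<l<n-m$. It follows that $I_l\ge I_k/2$ whenever $k\le l\le k+\sqrt m\,I_k/2$. There are at least $\sqrt m\,I_k/2$ such indices. □

Let $\varepsilon(a)$ be the largest influence of an index that is not interior. We claim that

$$P(1-P)\le\frac{C\,P'}{\kappa\log m}+m^{1/8}\varepsilon(a). \tag{B.2}$$

This is trivial if $\varepsilon(a)>m^{-1/8}$. If an interior influence exceeds $m^{-1/8}$, then $P'\ge\kappa m^{1/4}/4$ by Lemma 11 and (B.1), and (B.2) holds. Otherwise all influences are at most $m^{-1/8}$, and Proposition 10 and (B.1) give (B.2).

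We now integrate (B.2) over $a$ and $\theta$. If $\tilde X$ is an independent copy of $X$, the left side gives

$$\int P(1-P)\,da=\tfrac12\mathbb E|X_{n,i}^x-\tilde X_{n,i}^x|\ge\tfrac12\mathbb E|X_{n,i}^x-\mathbb EX_{n,i}^x|.$$

The integral $\iint P'\,d\theta\,da$ is the total increase of $\mathbb EX_{n,i}^x$ over $\Theta$, which is at most $2n/N$. It remains to bound $\int\varepsilon(a)\,da$.

*Late indices.* If $k>n-2m$, the fiber is empty or full unless $|X_{(n-2m)^+,i}^x-a|\le2m/N$. The integral over $a$ of the probability of this event is $4m/N$.

*Early indices.* Let $x=[y^0]$, $\rho=(4m+2)/N$ and $x^\pm=[y^0\pm\rho\mathbf 1]$. These points exist for $y^0\in Q$ and large $N$. Let $k\le2m$. Whatever the $k$th event, the state after $k$ steps is within $2m/N$ of $x$. It therefore lies between $X_k^{x^-}$ and $X_k^{x^+}$, computed with the original events. By (H1), the fiber is empty or full unless $X_{n,i}^{x^-}\le a<X_{n,i}^{x^+}$. The integral over $a$ of the probability of this event is

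$$w(y^0+\rho\mathbf 1)-w(y^0-\rho\mathbf 1),\qquad\text{where } w(y)=\mathbb EX_{n,i}^{[y]}.$$

For $n\le NT$, the function $w$ is bounded near $Q$, uniformly in $N$ and $\theta$. The symmetric difference of $Q+\rho\mathbf 1$ and $Q-\rho\mathbf 1$ has volume $O(\rho)$. So the average of the last display over $Q$ is $O(\rho)$.

The last term of (B.2) thus contributes $O(m^{9/8}/N)=O(N^{-7/16})$. Finally, replacing the Poisson number of events before time $t$ by $n=\lfloor Nt\rfloor$ changes the state by $O(N^{-1/2})$ in expectation. This proves Theorem 1.

For Theorem 9, fix $N$ and let $n\to\infty$. The increase of $\mathbb EX_{n,i}^x$ over $\Theta$ is at most $1$, and late indices are treated as before. For early indices, compare with the two chains started at step $2m$ from the least and the greatest state. Both converge in law to the stationary distribution, so the difference of their means tends to zero. Bounded convergence gives the bound. □

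### Appendix B.2. Proof of Proposition 4

Call *sign walk* any walk of the form of a local walk. Its rates depend only on the signs, are cooperative, and are positive except for outward jumps at a wall. Freezing some signs, or the reflection $z\mapsto\mathbf 1-z$, turns a non-critical sign walk into another one. We write $f_j(\sigma)$ for the drift of coordinate $j$, and $\pi(\varphi)$ for the mean of $\varphi$ under $\pi$.

Every regime is realized with positive probability. Indeed, run all coordinates with the signs frozen according to the regime. By the ergodic theorem, this process has almost sure velocity $v$. If it starts with $z_U$ large and $z_L$ very negative, the frozen signs are its true signs forever with positive probability. By irreducibility, we obtain:

**(R)** *From any state, with positive probability, the empirical law of the signs converges to the law of a given regime.*

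**Lemma 12.** *A non-critical sign walk $Z$ has a regime, with law $\pi$, and a constant $C>0$ with the following property. For every nondecreasing $\varphi$ on $\{0,1\}^J$, all $C\le s<t$ and all initial states $z^n\le n\mathbf 1$,*

$$\frac1n\int_{ns}^{nt}\varphi(\sigma(Z(r)))\,dr\le(t-s)\,\pi(\varphi)+o_{\mathbb P}(1)\quad\text{as }n\to\infty. \tag{B.3}$$

*Proof.* We use induction on $|J|$, the empty case being trivial. For $j\in J$, let $Z^j$ be the walk on $J\setminus\{j\}$ with $\sigma_j$ frozen at $1$. It can be coupled to lie above the corresponding coordinates of $Z$. Let $\pi^j$ be the law that the induction hypothesis gives for $Z^j$, and let $w_j=\pi^j(f_j)$. By non-criticality, $w_j\ne0$.

*Case 1: $w_j>0$ for some $j$.* Adding $j$ to the set $U$ of that regime gives a regime of $Z$. The coupling gives (B.3).

*Case 2: $w_j<0$ for all $j$.* Let $M(z)=\max_jz_j^+$ and $B=\max_{j,\sigma}|f_j(\sigma)|$, and let $C$ work for all the $Z^j$. Put $C'=C+(1+BC)/\min_j|w_j|$. We first show that

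$$\sup_{z\le n\mathbf 1}\mathbb E_zM(Z(nt))=o(n)\quad\text{for each }t\ge C'. \tag{B.4}$$

Suppose that $Z_j(nt)>0$. Let $ns$ be the beginning of the current period in which $Z_j>0$. During this period, the drift of $Z_j$ is at most $f_j$ evaluated at the signs of $Z^j$. The martingale part of $Z_j$ is uniformly $o_{\mathbb P}(n)$. The bound (B.3) for $Z^j$ is uniform in $s\in[C,t]$, because the integrand is bounded.

If $s\ge C$, then $Z_j(ns)=1$ and $Z_j(nt)\le o_{\mathbb P}(n)$. If $s<C$, then

$$Z_j(nt)\le n\big(1+BC+w_j(t-C)\big)+o_{\mathbb P}(n)\le o_{\mathbb P}(n).$$

Bounded rates give uniform integrability, and (B.4) follows.

Hence there is $K$ such that $\mathbb E_zM(Z(C'M(z)))\le M(z)/2$ whenever $M(z)>K$. By iteration, the hitting time $\tau$ of $H=\{M\le K\}$ satisfies

$$\mathbb E_z\tau\le2C'M(z). \tag{B.5}$$

Next, $Z$ has a regime. This is clear if the reflected walk is in Case 1. Otherwise (B.4) holds for both walks when $t$ is large. The same iteration, applied to $\max_j\max(z_j,1-z_j)$, shows that a finite set is reached in finite mean time. Then $Z$ is positive recurrent and $(\emptyset,J,\emptyset)$ is a regime.

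Let $\pi$ be the law of a regime. Let $\mathcal E$ be the shift-invariant event that

$$\limsup_{t\to\infty}\frac1t\int_0^t\varphi(\sigma(Z(r)))\,dr\le\pi(\varphi)\quad\text{for all nondecreasing }\varphi.$$

Let $z^*$ be the greatest state in $H$. By monotonicity and (R), $\mathbb P_z(\mathcal E)\ge\mathbb P_{z^*}(\mathcal E)>0$ for $z\in H$. The set $H$ is visited at arbitrarily large times, so Lévy's zero-one law gives $\mathbb P_{z^*}(\mathcal E)=1$.

For $s\ge C'$, (B.4) and (B.5) show that $Z$ enters $H$ within time $o_{\mathbb P}(n)$ after $ns$. From then on it lies below a copy started at $z^*$. This proves (B.3) with constant $C'$. □

Combining (R) and (B.3) gives a comparison rule.

**(C)** *Suppose that the signs of one sign walk, frozen signs included, can be coupled to stay below those of a non-critical sign walk. Then the law of every regime of the first is dominated by the law that Lemma 12 gives for the second.*

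Taking the two walks equal shows that Lemma 12 gives a top regime. It is unique because a law determines its partition: $\pi(\sigma_j)$ equals $1$ on $U$, equals $0$ on $L$, and lies strictly between on $R$.

Fix a partition and $j\in U\cup L$. Over the loads at which the partition is ergodic, its law is stochastically nondecreasing. With $\sigma_j$ fixed, $f_j^\theta$ is nondecreasing in $\sigma$ and strictly increasing in $\theta$. So $v_j$ vanishes at most once, and there are finitely many critical loads.

Finally, let $\theta<\theta'$ be non-critical, with top regimes $(U,R,L)$ and $(U',R',L')$. By (C) their laws are ordered, so $U\subset U'$ and $L'\subset L$. If $i\notin J$ or $i\in U\cup L'$, the sign $\sigma_i$ is absent or is the same constant under both laws. Then (2) gives $v_i(p,\theta)\le v_i(p,\theta')$. For all other $i$, we have $v_i(p,\theta)\le0\le v_i(p,\theta')$. □

### Appendix B.3. Proof of Theorem 5

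Write $X=NY^N$. One family of rates is *below* another if its birth rates are no larger and its death rates no smaller. Continuity on cells and the lower bound $c_0$ give:

**(D)** *For $p\in\mathcal D$ and $\theta<\theta'$, there is an open cube around $p$ on which, for equal signs, the rates of the model at load $\theta$ are below the local rates at $(p,\theta')$, and the local rates at $(p,\theta)$ are below the rates of the model at load $\theta'$.*

All cubes around $p$ are taken small enough to meet no threshold other than those through $p$.

**Lemma 13.** *If $Y^N$ converges in probability, locally uniformly along a subsequence, to a deterministic path $y$, then $y$ is a subsolution.*

*Proof.* The path is Lipschitz and lies in $\mathcal D$. At almost every $t$, it is differentiable and $\dot y_j(t)=0$ for all $j\in J(y(t))$. Fix such a $t$ and put $p=y(t)$. Take a non-critical $\theta'>\theta$, with top regime $(U,R,L)$, law $\pi$ and velocity $v$. For $j\in U\cup R$ we already have $\dot y_j(t)=0\le v_j$.

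Let $h$ be small and $\epsilon>0$. With probability tending to one, $Y^N$ stays in the cube of (D) during $[t,t+h]$, and $X_J(t)-\lfloor Np_J\rfloor\le\epsilon N\mathbf 1$. Then $X_J-\lfloor Np_J\rfloor$ lies below the local walk at $(p,\theta')$, accelerated by $N$. Apply (B.3) with $n=\lceil\epsilon N\rceil$ and let $\epsilon\to0$. For the signs $\sigma(s)$ of $Y^N(s)$ and nondecreasing $\varphi$, we get

$$\int_t^{t+h}\varphi(\sigma(s))\,ds\le h\,\pi(\varphi)+o_{\mathbb P}(1).$$

For $i\notin J$, take $\varphi=f_i^{\theta'}(p,\cdot)$. For $i\in L$, the choice $\varphi=\sigma_i$ shows that the time spent with $\sigma_i=1$ vanishes; then take $\varphi=f_i^{\theta'}(p,\cdot)$ with $\sigma_i$ set to $0$. In both cases the martingale part of $Y_i^N$ vanishes, so $y_i(t+h)-y_i(t)\le hv_i$. Let $h\to0$, and then $\theta'\downarrow\theta$. □

The next lemma bounds the velocity near $p$ by that of a single ergodic partition at $p$.

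**Lemma 14.** *Let $\theta_1>\theta$ be non-critical at $p$, and let $(J_+,J_0,J_-)$ be a partition of $J(p)$. Freeze the signs at $1$ on $J_+$ and at $0$ on $J_-$. Let $(U_0,R,L_0)$ be the top regime of the resulting walk on $J_0$ at load $\theta_1$, and let $v\in\mathbb R^d$ be the velocity of $(J_+\cup U_0,\,R,\,J_-\cup L_0)$.*

*There is $c>0$ such that, for every $q\in\mathcal D$ near $p$ with $q_{J_0}\le p_{J_0}$ and $q_{J_-}\ll p_{J_-}$,*

$$V_\theta^+(q)_i\le v_i-c$$

*for $i\notin J(p)$, for $i\in J_-\cup L_0$, and for those $i\in J_+$ with $q_i>p_i$.*

*Proof.* Fix $\theta<\theta_a<\theta_b<\theta_1$ and use the cube of (D) for $(\theta_a,\theta_b)$. Choose $\theta_q\in(\theta,\theta_a)$ non-critical at $q$. Complete the signs of the local walk at $(q,\theta_q)$ by the constants $\mathbf 1_{q_j>p_j}$, $j\in J(p)\setminus J(q)$.

These signs are $0$ on $J_-$ and on $J_0\setminus J(q)$. By (D), the coordinates in $J_0\cap J(q)$ can be coupled below those of the walk in the statement. By (C), the top law $\pi^q$ at $(q,\theta_q)$ is dominated by the law $\pi$ of the partition in the statement.

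For the listed indices, $\sigma_i$ is absent or is the same constant under both laws. Therefore

$$V_\theta^+(q)_i\le v_i(q,\theta_q)\le\pi^q\big(f_i^{\theta_b}(p,\cdot)\big)\le\pi\big(f_i^{\theta_b}(p,\cdot)\big)\le v_i-c.$$

The last step uses $\beta_i^++\beta_i^-\ge c_0$. □

We next show that the chain follows an ergodic partition with positive probability, without losing a single lattice step at the thresholds.

**Lemma 15.** *Let $(U,R,L)$ be an ergodic partition at $(p,\theta_1)$ with velocity $v$, and let $\theta'>\theta_1$. There is $r>0$ with the following property. Let $q,q'\in\mathcal D$ be within $r$ of $p$, let $0<h\le r$, and assume that*

1. *$q_j\ge p_j$ and $q_j+hv_j>p_j$ for $j\in U$;*
2. *$q'_j\le q_j=p_j$ for $j\in R$;*
3. *$q_j\le p_j$ and $q'_j\le p_j$ for $j\in L$;*
4. *$q'_i<q_i+hv_i$ for all $i\notin R$.*

*Then the chain at load $\theta'$, started from $X(0)=\lfloor Nq\rfloor$, satisfies $\liminf_N\mathbb P(X(h)\ge\lfloor Nq'\rfloor)>0$.*

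*Proof.* For small $r$, the chain stays in the cube of (D) until time $h$ with probability tending to one. Condition 1 excludes $p_j=u_j$ for $j\in U$. Hence, for each $K$, with probability bounded below, the only jumps in $[0,1/N]$ are $K$ births in each coordinate of $U$. We condition on this event.

From time $1/N$, run a process $W$ from the same state. It has $N$ times the local rates at $(p,\theta_1)$, with signs frozen on $U$ and $L$. For $j\in L$, births are suppressed when $W_j=\lfloor Np_j\rfloor$. As long as $W_U\gg\lfloor Np_U\rfloor$, the frozen signs are the true signs of $W$, and (D) and (2) give $X\ge W$.

This condition holds until time $h$ with probability close to one if $K$ and $N$ are large. For $j\in U$ with $v_j>0$, the increments of $W_j$ have an almost surely finite infimum. For $j\in U$ with $v_j\le0$, use condition 1 and the law of large numbers.

Let $t=h-1/N$. The vector $W_R(t)-\lfloor Np_R\rfloor$ is tight. For $i\notin R\cup L$, we have $W_i(t)/N\to q_i+hv_i>q'_i$ in probability. For $j\in L$, let $S_j$ be the increment process without suppression. Then

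$$W_j(t)=\min\Big\{\lfloor Nq_j\rfloor+S_j(t),\ \lfloor Np_j\rfloor+\min_{1/N\le s\le t}\big(S_j(t)-S_j(s)\big)\Big\}.$$

The first term is $N(q_j+hv_j)+o_{\mathbb P}(N)$. If $v_j\le0$, the second is $N(p_j+hv_j)+o_{\mathbb P}(N)$. If $v_j>0$, the inner minimum is tight, by Loynes' argument [1, Chapter 2]. Indeed, when $W_R$ is stationary, it is bounded below in law by the infimum over all $s\le0$ of the increment on $[s,0]$, which is finite by the ergodic theorem. Starting $W_R$ from a fixed state multiplies probabilities by at most a constant.

By conditions 2–4, there is thus $K'$ such that $X(t)\ge\lfloor Nq'\rfloor-K'\mathbf 1$ with probability bounded below. With conditional probability bounded below, the missing births and no other jumps occur in $[t,h]$. □

**Lemma 16.** *Let $y$ be a subsolution at load $\theta$, and let $\theta'>\theta$. For every $t\ge0$ and every $y^0\in\operatorname{int}\mathcal D$ with $y^0\gg y(0)$, the chain with parameter $(\theta',y^0)$ satisfies*

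$$\liminf_N\mathbb P\big(X(t)\ge\lfloor Ny(t)\rfloor\big)>0.$$

*Proof.* Let $G$ be the set of times at which this holds for all such $y^0$. Clearly $0\in G$. The two steps below give $G=[0,\infty)$. In each of them $p=y(t)$, and $\theta_1\in(\theta,\theta')$ is non-critical at $p$.

*Step 1: if $t\in G$, then $t+h\in G$ for all small $h>0$.*

Let $J_+$ be the set of $j\in J(p)$ such that $y_j(t+h)>p_j$ for arbitrarily small $h>0$. Put $J_0=J(p)\setminus J_+$ and $J_-=\emptyset$. Lemma 14 applies at $y(t+h)$ for all small $h$.

For $i\notin J(p)$ or $i\in L_0$, integration gives $y_i(t+h)\le p_i+h(v_i-c)$. For $j\in J_+$, we have $\dot y_j\le v_j-c$ almost everywhere on $\{y_j>p_j\}$. Since $y_j$ does exceed $p_j$, it follows that $v_j>c$ and $y_j(t+h)\le p_j+h(v_j-c)$. For $j\in U_0$, we have $y_j(t+h)\le p_j<p_j+hv_j$.

So Lemma 15 applies to the partition $(J_+\cup U_0,R,L_0)$, with $q=p$ and $q'=y(t+h)$. The Markov property and monotonicity give $t+h\in G$.

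*Step 2: if $t>0$ and $[0,t)\subset G$, then $t\in G$.*

The path may cross thresholds infinitely often just before $t$. We handle this by combining finitely many of its earlier values.

Fix $y(0)\ll y^1\ll y^0$. There is $\delta>0$ such that the chain started from $y^0$ stays above $\lfloor Ny^1\rfloor$ until time $\delta$, with probability tending to one. Restarting it at time $s'-s$ gives

$$\liminf_N\mathbb P\big(X(s')\ge\lfloor Ny(s)\rfloor\big)>0\quad\text{for }s\in G\text{ and }s\le s'\le s+\delta. \tag{B.6}$$

Let $J_+$ be the set of $j\in J(p)$ such that $y_j(s)>p_j$ for $s<t$ arbitrarily close to $t$. Among the other indices, let $J_0$ contain those with $y_j(s)=p_j$ for $s<t$ arbitrarily close to $t$. Let $J_-$ be the rest. Decrease $\delta$ so that, on $[t-\delta,t)$, we have $y_{J_0}\le p_{J_0}$ and $y_{J_-}\ll p_{J_-}$, and $y$ is close enough to $p$ for Lemmas 14 and 15.

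The set $L_0$ of Lemma 14 is empty. Otherwise, for $j\in L_0$, the coordinate $y_j$ would decrease strictly from $y_j(t-\delta)\le p_j$ to $y_j(t)=p_j$.

For each $j\in J_+\cup J_0$, choose $s_j\in[t-\delta,t)$ with $y_j(s_j)>p_j$ if $j\in J_+$, and $y_j(s_j)=p_j$ if $j\in J_0$. For small $h>0$, let $q$ be the coordinatewise maximum of $y(t-h)$ and all the $y(s_j)$. By (B.6) and the Harris inequality,

$$\liminf_N\mathbb P\big(X(t-h)\ge\lfloor Nq\rfloor\big)>0.$$

We have $q_{J_0}=p_{J_0}$ and $q_{J_-}\ll p_{J_-}$. For $j\in J_+$ and small $h$, we have $q_j+hv_j\ge y_j(s_j)+hv_j>p_j$. For $j\in U_0$, we have $q_j+hv_j>p_j$ because $v_j>0$. For $i\notin J(p)$ or $i\in J_-$, Lemma 14 gives

$$p_i\le y_i(t-h)+h(v_i-c)<q_i+hv_i.$$

So Lemma 15 applies to the partition $(J_+\cup U_0,R,J_-)$, with $q'=p$. Hence $t\in G$. □

*End of the proof of Theorem 5.* For $\xi=(\theta,y^0)$, let $\bar y(t;\xi)$ be the coordinatewise supremum of $y(t)$ over the subsolutions at load $\theta$ with $y(0)\le y^0$.

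A subsolution starts from every $q\in\mathcal D$: take $y_j(t)=\max(l_j,q_j-Bt)$ with $B$ large, noting that a coordinate at its lower wall never belongs to the set $L$ of a regime. Since $V_\theta^+$ is bounded, $\bar y$ is finite. It is nondecreasing in $\xi$.

Call $\xi$ *regular* if $\epsilon\mapsto\bar y(t;\xi+\epsilon\mathbf 1)$ is continuous at $0$ for every rational $t$. All but countably many points of each line parallel to $\mathbf 1$ are regular. Almost every point is regular, since monotone functions are continuous almost everywhere.

Take any subsequence, and extract a further one by Corollary 2. For almost every $\xi'$, it has a deterministic limit $y^\infty(\cdot\,;\xi')$. Because this limit is deterministic, Lemmas 16 and 13 give

$$\bar y(t;\xi'')\le y^\infty(t;\xi')\le\bar y(t;\xi')\quad\text{whenever }\xi''\ll\xi'.$$

Let $\xi$ be regular and $\epsilon>0$. Choose two such parameters $\xi^\pm$ with

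$$\xi-\epsilon\mathbf 1\ll\xi^-\ll\xi\ll\xi^+\ll\xi+\epsilon\mathbf 1.$$

The chain at $\xi$ can be coupled between the chains at $\xi^\pm$, whose limits lie between $\bar y(t;\xi-\epsilon\mathbf 1)$ and $\bar y(t;\xi+\epsilon\mathbf 1)$. Letting $\epsilon\to0$ shows that $Y^N(t)\to\bar y(t;\xi)$ in probability for rational $t$.

This limit does not depend on the subsequence. So the whole sequence converges, locally uniformly, to a deterministic Lipschitz path. By Lemma 13 this path is a subsolution. It dominates every subsolution with $y(0)\le y^0$ at rational times, hence at all times. It is therefore the greatest one.

It remains to bound $\dot{\bar y}$ from below. Put $p=\bar y(t)$. Take $\theta_0<\theta$ non-critical at $p$, with top regime $(U,R,L)$, law $\pi$ and velocity $v$. For small $h>0$, the point $q=p+hv$ lies in $\mathcal D$ and $J(q)=R$. By (D) and (C), the top law at $q$ dominates $\pi$ at every load above $\theta$ that is non-critical at $q$. Hence $V_\theta^+(q)_i\ge v_i$ for $i\notin R$. Also, no $j\in R$ belongs to the set $L$ of the top regime at $q$, so $V_\theta^+(q)_j\ge0=v_j$.

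Following $\bar y$ until time $t$, then this ray for a short time, then any subsolution, therefore gives a subsolution. By maximality, $\bar y(t+h)\ge p+hv$ for small $h$. Letting $h\to0$ and then $\theta_0\uparrow\theta$ gives $\dot{\bar y}(t)\ge V_\theta^-(p)$ at every point of differentiability. □

## References

[1] F. Baccelli and P. Brémaud. *Elements of Queueing Theory*. Springer, second edition, 2003.

[2] A. Barbour, G. Brightwell, and M. Luczak. Long-term concentration of measure and cut-off. arXiv:1902.00822, 2019.

[3] M. Benaïm and M. W. Hirsch. Stochastic approximation algorithms with constant step size whose average is cooperative. *Annals of Applied Probability*, 9(1):216–241, 1999.

[4] I. Benjamini, G. Kalai, and O. Schramm. First passage percolation has sublinear distance variance. *Annals of Probability*, 31(4):1970–1978, 2003.

[5] V. Borkar and D. Shah. Remarks on differential inclusion limits of stochastic approximation. arXiv:2303.04558, 2023.

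[6] S. Borst, M. Jonckheere, and L. Leskelä. Stability of parallel queueing systems with coupled service rates. *Discrete Event Dynamic Systems*, 18(4):447–472, 2008.

[7] J. Bourgain, J. Kahn, G. Kalai, Y. Katznelson, and N. Linial. The influence of variables in product spaces. *Israel Journal of Mathematics*, 77:55–64, 1992.

[8] S. Chatterjee. Superconcentration in surface growth. arXiv:2103.09199, 2021.

[9] M. Dougoud, C. Mazza, and L. Vinckenbosch. Ultrasensitivity and sharp threshold theorems for multisite systems. arXiv:1511.03150, 2015.

[10] G. Fayolle, V. A. Malyshev, and M. V. Menshikov. *Topics in the Constructive Theory of Countable Markov Chains*. Cambridge University Press, 1995.

[11] G. A. Margulis. Probabilistic characteristics of graphs with large connectivity. *Problems of Information Transmission*, 10:174–179, 1974.

[12] E. Friedgut and G. Kalai. Every monotone graph property has a sharp threshold. *Proceedings of the American Mathematical Society*, 124(10):2993–3002, 1996.

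[13] N. Gast and B. Gaujal. Markov chains with discontinuous drifts have differential inclusion limits. *Performance Evaluation*, 69(12):623–642, 2012.

[14] G. R. Grimmett, S. Janson, and J. R. Norris. Influence in product spaces. *Advances in Applied Probability*, 48(A):145–152, 2016. arXiv:1207.1780.

[15] P. J. Hunt and T. G. Kurtz. Large loss networks. *Stochastic Processes and their Applications*, 53(2):363–378, 1994.

[16] M. Jonckheere and S. Shneer. Stability of multi-dimensional birth-and-death processes with state-dependent 0-homogeneous jumps. *Advances in Applied Probability*, 46(1):59–75, 2014.

[17] J. Kahn, G. Kalai, and N. Linial. The influence of variables on Boolean functions. In *29th Symposium on Foundations of Computer Science*, pages 68–80, 1988.

[18] T. G. Kurtz. *Approximation of Population Processes*. SIAM, 1981.

[19] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

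[20] V. A. Malyshev. Networks and dynamical systems. *Advances in Applied Probability*, 25(1):140–175, 1993.

[21] L. Russo. A note on percolation. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 43:39–48, 1978.

[22] G. Roth and W. H. Sandholm. Stochastic approximations with constant step size and differential inclusions. *SIAM Journal on Control and Optimization*, 51(1):525–555, 2013.
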